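\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,braket}

\def\FF{\mathbb F}
\def\II{\mathbb I}
\def\cS{\mathcal S}
\def\cY{\mathcal Y}
\def\cZ{\mathcal Z}

\newtheorem{Lmm}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{Dfn}{Definition}
\newtheorem{Crl}{Corollary}

\begin{document}

\title{Inequivalence of nonlinear privacy amplification, error correction, and data compression at zero error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Privacy amplification (PA), error correction (EC), and data compression (DC) with quantum side information are known to be equivalent when they use linear functions.
We ask whether their optimal performances still agree when each may use an arbitrary function.
We show that at zero error they do not, even for classical side information and arbitrarily many copies of the source.
For every even $n\ge6$ we give an $n$-bit source for which linear functions achieve $2$ bits per copy and arbitrary EC and DC algorithms achieve at most $\log(n+2)$, while an explicit nonlinear hash function extracts more than $\sqrt n/2$ perfectly secret bits.
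For a second source, with $n\ge4$ a power of two, EC and DC achieve $\log n$ bits per copy and PA only $2$.
For a single copy of a third source, PA keeps all but an arbitrarily small fixed fraction of the bits, while zero-error codes have bounded size.
As applications, we show that the optimal error exponents of PA and EC can differ, and we obtain classical channels whose zero-error capacity, measured in bits, is increased exponentially by entanglement.
\end{abstract}

\section{Introduction}
Privacy amplification (PA) turns a partly leaked string into a shorter secret one.
Error correction (EC) protects a message against noise, and data compression (DC) shortens a string in such a way that it can be restored.

Tsurumaru \cite{Tsurumaru}, extending a result of Renes \cite{Renes}, showed that these three tasks coincide once quantum side information is allowed.
The input state of any one of them determines those of the other two.
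If the hash function $f$ of PA is dual to the syndrome function $g$ of EC and DC, then the security index of PA equals the failure probabilities of EC and DC.

That theorem assumes that $f$ and $g$ are linear, since otherwise their duality is not defined.
The correspondence between the states, however, does not refer to $f$ or $g$.
Hence we may ask: For corresponding states, does the {\it best} hash function perform as well as the {\it best} code and the {\it best} compression function?

If the error is only required to tend to zero over many copies, the optimal rates agree, because random linear functions attain them (see, e.g., Ref. \cite{RB}).
Here we require the error to vanish, and find that the answer is negative in both directions.

First, PA can be exponentially better than EC and DC (Theorem \ref{thm:quadric}).
Let $n\ge6$ be even, and suppose that the eavesdropper learns one parity $y\cdot z$ of a uniform $n$-bit string $z$, where $y$ is a random point of a hyperbolic quadric.
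Linear functions then achieve exactly $2$ bits per copy of the source.
Nonlinear codes achieve $\log n+O(1)$ bits, and nonlinear compression achieves no more.
We construct a hash function that achieves more than $\sqrt n/2$ bits.
It consists of $O(\log n)$ maps of the form $(a,w)\mapsto w+a^2$ in noncommutative algebras of characteristic two.

Second, EC and DC can be better than PA by an unbounded factor (Theorem \ref{thm:reverse}).

Third, for a single copy, the gap can be almost the whole length of the string (Theorem \ref{thm:oneshot}).

We give two applications.
The first is that the optimal error exponents of PA and EC need not agree.
The second concerns zero-error communication over a classical channel.
We obtain channels of zero-error capacity $\log n+O(1)$ whose entanglement-assisted zero-error capacity exceeds $\sqrt n/2$.

Our results are related to earlier work in the following ways.

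Perfectly secret PA against the leakage of a bounded number of physical bits is the subject of resilient functions \cite{BBR,Chor}.
Stinson and Massey \cite{SM} showed that nonlinear resilient functions can be better than linear ones.
Their functions come from the Kerdock and Preparata codes, and so reflect an advantage that nonlinear codes also have.
In Theorem \ref{thm:quadric}, the hash function is exponentially better than every code.
It is also known that hash functions tailored to a source can improve on the error exponent of universal hashing (Ref. \cite{Hayashi}; see also Ref. \cite{RT}), and that nonlinear zero-error codes can have higher rates than linear ones \cite{GR}.
We know of no earlier separation between the zero-error rates of unrestricted PA and unrestricted EC.

As we will see, perfect PA is a condition on Fourier coefficients, whereas perfect EC is a packing condition.
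A difference of this kind also underlies Tao's counterexample to Fuglede's conjecture \cite{Tao}.

That entanglement can assist zero-error communication was found by Cubitt et al. \cite{CLMW} for one channel use, and by Leung et al. \cite{LMMOR} for the capacity.
Bri\"et et al. \cite{BBG} gave further examples.
The separations proved in Refs. \cite{LMMOR,BBG} are by a constant factor, when capacities are measured in bits.
Our channel is a close relative of the symplectic graphs of Refs. \cite{Peeters,LMMOR}.

Our upper bounds use known techniques, which we credit where they appear.
The main new ingredient is the hash function of Section \ref{sec:hash}.

\section{Notation}
We follow Ref. \cite{Tsurumaru} for quantum states.
Thus $\ket{z}$ and $\ket{\tilde x}$ are the $z$ and $x$ basis states of an $n$-qubit space $A$, and $Z^A$, $X^A$ are the results of measuring $A$ in these bases.
We abbreviate the projector $\ket{\psi}\bra{\psi}$ to $[\psi]$.
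Logarithms are to base two.

Bit strings are vectors over $\FF_2$.
We write $y\cdot z$ for the inner product, $|y|$ for the Hamming weight, and $e_i$ for the unit vectors.
The Walsh coefficients of a function $f:\FF_2^n\to\FF_2^m$ are
\begin{equation}
W_f(v,y):=\sum_z(-1)^{v\cdot f(z)+y\cdot z}.
\end{equation}

\section{The three algorithms with arbitrary functions}

\subsection{Indices and zero-error rates}
Let $\rho_{ABE}$ be a normalized pure state with $\rho_{AE}=\rho_{Z^AE}$.
This is one of the standard forms of Ref. \cite{Tsurumaru}.
The input of PA is $\rho_{Z^AE}$, and the corresponding input of EC and DC is $\rho_{X^AB}=\sum_x[\tilde x]\otimes\tilde\rho^x_B$.

\subsubsection{PA}
Alice applies any function $f:\FF_2^n\to\FF_2^m$ and obtains $K=f(Z^A)$.
The index $Q^{{\rm PA},f}$ is the squared purified distance from $\rho^f_{KE}$ to the nearest state of the form $2^{-m}\II_K\otimes\sigma_E$.
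It vanishes exactly when $K$ is uniform and independent of $E$.

\subsubsection{EC}
The sender picks $c$ uniformly from any nonempty set $C\subset\FF_2^n$, and we put $m=\log|C|$.
The receiver obtains $\sum_x[\widetilde{x+c}]\otimes\tilde\rho^x_B$.
The index $Q^{{\rm EC},C}$ is the smallest probability of guessing $c$ wrongly.

\subsubsection{DC}
The encoder applies any function $g:\FF_2^n\to\FF_2^{n-m}$, and thus saves $m$ bits.
The index $Q^{{\rm DC},g}$ is the smallest probability of guessing $X^A$ wrongly from $g(X^A)$ and $B$.

\begin{Dfn}[Zero-error lengths and rates]
A function or a code is called perfect if its index is zero.
We denote by $m^{\rm PA}(\rho)$, $m^{\rm EC}(\rho)$, $m^{\rm DC}(\rho)$ the largest $m$ attained by a perfect $f$, $C$, $g$, respectively.
For linear functions and codes, these three numbers coincide by Theorem 1 of Ref. \cite{Tsurumaru}, and we denote their common value by $m^{\rm lin}(\rho)$.
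In each of the four cases, the rate is
\begin{equation}
R^{\bullet}(\rho):=\sup_{N\ge1}\frac1N\,m^{\bullet}(\rho^{\otimes N}).
\end{equation}
\end{Dfn}

Choosing the function at random with a public seed does not change these numbers, since the average index vanishes only if every function used is perfect.

\subsection{States to be considered}
All our examples are of the following type.

\begin{Dfn}[Parity leakage state]
For a set $D\subset\FF_2^n$ containing $0$, let $\rho^D$ be the pure state
\begin{equation}
\frac1{\sqrt{2^n|D|}}\sum_{z\in\FF_2^n}\sum_{y\in D}\ket{z}_A\ket{z,y}_B\ket{y,y\cdot z}_E.
\end{equation}
\end{Dfn}

In PA for this state, Alice's string $z$ is uniform, and Eve learns a random $y\in D$ together with the bit $y\cdot z$.

To find the input of EC and DC, trace out $E$.
This makes $y$ classical.
It also applies the phase $(-1)^{b\,y\cdot z}$, with $b$ a uniform bit, to the vector $\sum_z\ket{z}\ket{z}=\sum_x\ket{\tilde x}\ket{\tilde x}$.
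Hence
\begin{equation}
\rho^D_{X^AB}=\frac1{2^{n+1}|D|}\sum_{x,y,b}[\tilde x]_A\otimes\big([\widetilde{x+by}]\otimes[y]\big)_B.
\end{equation}
In DC, therefore, $x$ is uniform and the decoder holds the output of the classical channel
\begin{equation}
{\cal N}_D:\ x\mapsto(y,\,x+by),
\end{equation}
where $y\in D$ and $b\in\FF_2$ are uniform.
In EC, the receiver holds $(x+c,\,x+by,\,y)$.
This amounts to $(y,\,c+by)$ and an independent uniform string, so the channel of EC is again ${\cal N}_D$.

\begin{Lmm}
\label{lmm:criteria}
The following hold for $N$ copies of $\rho^D$.
\begin{enumerate}
\item A hash function $f$ is perfect if and only if $W_f(v,y)=0$ for all $v\ne0$ and all $y\in D^N$.
\item A code $C$ is perfect if and only if $c+c'\notin D^N$ for all distinct $c,c'\in C$.
\item A compression function $g$ is perfect if and only if each of its nonempty fibers is a perfect code. In particular, $m^{\rm DC}\le m^{\rm EC}$.
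\end{enumerate}
\end{Lmm}

The first item is a variant of the Xiao--Massey criterion \cite{XM}.

\begin{proof}
Fix $y_1,\dots,y_N\in D$.
The key is uniform and independent of the bits $y_i\cdot z_i$ exactly when $v\cdot f(z)+\sum_ib_i\,y_i\cdot z_i$ is an unbiased bit for all $v\neq0$ and $b\in\FF_2^N$.
Since $0\in D$, the vectors $(b_1y_1,\dots,b_Ny_N)$ range over $D^N$ as the $y_i$ and $b_i$ vary.
This proves the first item.

Two inputs of ${\cal N}_D^{\otimes N}$ can produce the same output exactly when their sum lies in $D^N$.
This proves the other two criteria.
Finally, a function that saves $m$ bits has a fiber of size at least $2^m$.
\end{proof}

\section{Main results}

\subsection{PA can be exponentially better than EC and DC}
For even $n$, split $y\in\FF_2^n$ into halves $y',y''$, and let
\begin{equation}
q(y):=y'\cdot y''.
\end{equation}

\begin{Thm}
\label{thm:quadric}
Let $n\ge6$ be even and $D=\{y:q(y)=0\}$.
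Then the zero-error rates of $\rho^D$ satisfy
\begin{gather}
R^{\rm lin}=2,\qquad R^{\rm DC}\le R^{\rm EC},\\
\log(n/2)\le R^{\rm EC}\le\log(n+2),\\
\sqrt n/2<R^{\rm PA}\le n/2.
\end{gather}
More precisely, if $t\ge1$ is an integer and $n\ge2^t(2^t+1)$, there is an explicit perfect hash function on one copy with $2^t+1$ output bits.
\end{Thm}

For example, at $n=20$ PA gives $5$ bits per copy, while codes of any block length give less than $4.46$.
At $n=1056$, these numbers are $33$ and $10.05$.
We describe the hash function next, and prove the theorem in Appendix \ref{app:quadric}.

\subsection{Description of the hash function}
\label{sec:hash}
Put $m=2^t+1$, and $\ell_j=2^{t-j}$ for $j=0,\dots,t$.

\subsubsection{The algebras}
We define associative $\FF_2$-algebras $\cS_0,\dots,\cS_t$, graded by the integers modulo $m$.
The part of $\cS_j$ of degree $i$ is denoted by $\cS_j^{(i)}$.

The algebra $\cS_0$ consists of the sums $\sum_{i=0}^{m-1}\lambda_i\gamma^i$ with $\lambda_i\in\FF_{2^m}$.
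They are multiplied by the rules
\begin{equation}
\gamma\lambda=\lambda^2\gamma,\qquad\gamma^m=1,
\end{equation}
and $\cS_0^{(i)}=\FF_{2^m}\gamma^i$.

For $j\ge1$, we obtain $\cS_j$ from $\cS_{j-1}$ by adjoining a central element $\theta_j$ of degree $-\ell_j$ with $\theta_j^2=0$.
Thus
\begin{equation}
\cS_j^{(i)}=\cS_{j-1}^{(i)}\oplus\theta_j\,\cS_{j-1}^{(i+\ell_j)},
\label{eq:grading}
\end{equation}
and every $\cS_j^{(i)}$ has dimension $2^jm$ over $\FF_2$.

\subsubsection{The function}
Let $\cZ_j:=\cS_j^{(\ell_j)}$.
By (\ref{eq:grading}), an element of $\cZ_j$ with $j\ge1$ has the form $a+\theta_jw$, where $a\in\cS_{j-1}^{(\ell_j)}$ and $w\in\cZ_{j-1}$.
Since $a^2$ has degree $2\ell_j=\ell_{j-1}$, we can define $f_j:\cZ_j\to\cZ_{j-1}$ by
\begin{equation}
f_j(a+\theta_jw):=w+a^2.
\end{equation}
Our hash function is
\begin{equation}
f:=f_1\circ f_2\circ\cdots\circ f_t.
\label{eq:hash}
\end{equation}
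It maps $2^tm$ bits to $m$ bits.
The bases that identify $\cZ_t$ and $\cZ_0$ with bit strings are specified in Appendix \ref{app:quadric}.

\subsubsection{Idea of the construction}
The condition $v\ne0$ on $m$ bits is a polynomial of degree $m$.
A linear hash function can be perfect only if this polynomial is a restriction of $q$, which forces $m\le2$.

A nonlinear map sends a character to a superposition of characters.
Each $f_j$ does this in such a way that the value of a polynomial of degree $2\ell+1$ in the old frequency equals that of a polynomial of degree $\ell+1$ in every new frequency that occurs.
The price is a doubling of the length.
After $t$ steps the degree is two, and the polynomial is $q$.

For $t=1$ our function is $w+a^3$ over $\FF_8$.
In that case the argument reduces to the familiar computation of the Walsh spectrum of a Gold function \cite{Gold}.

\subsection{EC and DC can be better than PA}

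\begin{Thm}
\label{thm:reverse}
Let $n\ge4$ be a power of two and $D=\{y:|y|\ne2\}$.
Then the zero-error rates of $\rho^D$ satisfy
\begin{gather}
R^{\rm lin}=R^{\rm PA}=2,\\
\log n\le R^{\rm DC}\le R^{\rm EC}\le\log(n+2).
\end{gather}
\end{Thm}

The proof is in Appendix \ref{app:reverse}.

Compare the states of Theorems \ref{thm:quadric} and \ref{thm:reverse} for the same $n$.
Their linear rates are equal, and their EC rates differ by less than two bits.
Yet the PA rate exceeds $\sqrt n/2$ for one, and is $2$ for the other.

\subsection{A gap of almost $n$ bits in the one-shot scenario}

\begin{Thm}
\label{thm:oneshot}
For every $0<\delta<1$ there is a constant $c_\delta$ with the following property.
For all sufficiently large $n$, some $D\subset\FF_2^n$ satisfies
\begin{gather}
m^{\rm PA}(\rho^D)\ge(1-\delta)n,\\
m^{\rm lin}(\rho^D)\le m^{\rm DC}(\rho^D)\le m^{\rm EC}(\rho^D)\le c_\delta.
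\end{gather}
\end{Thm}

The proof, in Appendix \ref{app:oneshot}, is probabilistic.
It applies to one copy only, and gives no bound on $R^{\rm EC}$.

\section{Application 1: Inequivalence of the optimal error exponents}
\label{sec:exponents}

The gaps above persist if a sufficiently small exponential error is allowed.

\begin{Lmm}
\label{lmm:small}
For $N$ copies of $\rho^D$ and $m\le nN$, each of the three indices is either zero or at least $2^{-6nN-4}$.
\end{Lmm}

\begin{proof}
For PA, put $d_1=\|\rho^f_{KE}-2^{-m}\II_K\otimes\rho_E\|_1$.
The state $\rho^f_{KE}$ is classical, and its probabilities are integer multiples of $(2^n|D|)^{-N}$.
So if $f$ is not perfect, then $d_1\ge2^{-m}(2^n|D|)^{-N}\ge2^{-3nN}$.
Now use the inequality $d_1\le4\sqrt{Q^{{\rm PA},f}}$, whose proof (Ref. \cite{Tsurumaru}, Appendix B) applies to any normalized $\rho_{KE}$.

If a code or a compression function is not perfect, two inputs can lead to the same view of the decoder.
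Each of them occurs together with that view with probability at least $2^{-nN}(2|D|)^{-N}\ge2^{-3nN}$.
The failure probability is at least this number.
\end{proof}

Let $Q_N$ be the smallest index of an algorithm on $N$ copies with $m=\lceil RN\rceil$.
Its optimal error exponent at rate $R$ is $\liminf_N(-\log Q_N)/N$.
For linear functions, the three exponents agree by Ref. \cite{Tsurumaru}.

\begin{Crl}
For the state of Theorem \ref{thm:quadric} and $\log(n+2)<R\le\sqrt n/2$, the optimal error exponent of PA is infinite, while those of EC and DC are at most $6n$.
For the state of Theorem \ref{thm:reverse} and $2<R\le\log n$, those of EC and DC are infinite, while that of PA is at most $6n$.
\end{Crl}

\begin{proof}
The proofs of the two theorems give perfect algorithms on one copy with an integer $m\ge R$.
Apply them to every copy.
They remain perfect when $m$ is lowered by discarding key bits, discarding codewords, or padding the compressed data.
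The finite bounds follow from the upper bounds on the rates and Lemma \ref{lmm:small}.
\end{proof}

\section{Application 2: Entanglement-assisted zero-error capacity}

By Theorem \ref{thm:quadric}, a perfect hash function need not give a code of comparable size.
It does give one if the sender and the receiver share entanglement.
The protocol below is an instance of the coding method of Ref. \cite{CLMW}, with bases built from $f$.

\begin{Lmm}
\label{lmm:assisted}
If $\rho^D$ has a perfect hash function with $m$ output bits, then one use of ${\cal N}_D$, assisted by $n$ Bell pairs, transmits $m$ bits without error.
\end{Lmm}

\begin{proof}
For each message $v\in\FF_2^m$, the real vectors
\begin{equation}
\ket{\psi_{v,x}}:=2^{-n/2}\sum_z(-1)^{v\cdot f(z)+x\cdot z}\ket z,\quad x\in\FF_2^n,
\end{equation}
form an orthonormal basis.
The sender measures her halves of the Bell pairs in this basis, and inputs the result $x$ to the channel.
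The receiver's halves are then in the state $\ket{\psi_{v,x}}$.

On receiving $(y,x_0)$, he knows that $x\in\{x_0,x_0+y\}$.
His state therefore lies in the span $V_v$ of $\ket{\psi_{v,x_0}}$ and $\ket{\psi_{v,x_0+y}}$.
We have
\begin{equation}
\braket{\psi_{v,x}|\psi_{v',x'}}=2^{-n}W_f(v+v',x+x'),
\end{equation}
and both $0$ and $y$ lie in $D$.
By Lemma \ref{lmm:criteria}, the spaces $V_v$ are mutually orthogonal, so a measurement reveals $v$.
\end{proof}

The unassisted zero-error capacity $C_0$ of ${\cal N}_D$ is $R^{\rm EC}(\rho^D)$.
Denote the entanglement-assisted one by $C_0^*$.
Theorem \ref{thm:quadric} and Lemma \ref{lmm:assisted} now give an exponential separation.

\begin{Crl}
For even $n\ge6$ and $D=\{y:q(y)=0\}$, the channel ${\cal N}_D$ satisfies
\begin{equation}
\log(n/2)\le C_0\le\log(n+2),\qquad C_0^*>\sqrt n/2,
\end{equation}
in bits per channel use.
\end{Crl}

\section{Summary and outlook}
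Linearity is essential to the equivalence of PA, EC, and DC at zero error.
Without it, the rate of PA can be exponentially larger than those of EC and DC, and it can also stay bounded while they grow.
For parity leakage states, one implication survives in a weaker form: A perfect hash function yields a perfect entanglement-assisted code.

Two questions remain open.
We have not determined the PA rate of the quadric, which lies between $\sqrt n/2$ and $n/2$.
Nor do we know whether a gap as wide as that of Theorem \ref{thm:oneshot} can hold for the rates, that is, whether $R^{\rm PA}=n-o(n)$ is compatible with $R^{\rm EC}=o(n)$.

\appendices

\section{Proof of Theorem \ref{thm:quadric}}
\label{app:quadric}

\subsection{The hash function is perfect}
Let ${\rm tr}:\FF_{2^m}\to\FF_2$ be the field trace.
Define linear maps $\tau_j:\cS_j\to\FF_2$ by
\begin{align}
\tau_0\Big(\sum_i\lambda_i\gamma^i\Big)&:={\rm tr}(\lambda_0),\\
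\tau_j(a+\theta_jw)&:=\tau_{j-1}(w)\qquad(a,w\in\cS_{j-1}).
\end{align}

\begin{Lmm}
\label{lmm:trace}
We have $\tau_j(yz)=\tau_j(zy)$ for all $y,z\in\cS_j$.
If $i+i'\equiv\ell_j+1\pmod m$, then $\tau_j(yz)$ is a nondegenerate pairing between $\cS_j^{(i)}$ and $\cS_j^{(i')}$.
\end{Lmm}

\begin{proof}
Let $j=0$, so that $\ell_0+1=m$, and take $y=\lambda\gamma^i$ and $z=\mu\gamma^{i'}$ with $0\le i,i'<m$.
Both $\tau_0(yz)$ and $\tau_0(zy)$ vanish unless $i+i'\equiv0$.
In that case they equal ${\rm tr}(\lambda\mu^{2^i})$ and ${\rm tr}(\mu\lambda^{2^{i'}})$.
These agree because ${\rm tr}$ is invariant under squaring.
The pairing is nondegenerate because the trace form of a finite field is.

For $j\ge1$ and $y,u,a,w\in\cS_{j-1}$, we have
\begin{equation}
\tau_j\big((y+\theta_ju)(a+\theta_jw)\big)=\tau_{j-1}(yw)+\tau_{j-1}(ua).
\label{eq:pairing}
\end{equation}
The symmetry follows by induction.
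Suppose that the two factors on the left have degrees $i$ and $i'$.
By (\ref{eq:grading}), the degrees of $y,w$ add up to $i+i'+\ell_j\equiv\ell_{j-1}+1$, and so do those of $u,a$.
Hence (\ref{eq:pairing}) is the direct sum of two nondegenerate pairings.
\end{proof}

Put $\cY_j:=\cS_j^{(1)}$.
By Lemma \ref{lmm:trace}, the characters of the additive group $\cZ_j$ are
\begin{equation}
\chi_y(z):=(-1)^{\tau_j(yz)},\qquad y\in\cY_j.
\end{equation}
For $j\ge1$, an element of $\cY_j$ has the form $y+\theta_ju$, with $y\in\cY_{j-1}$ and $u\in\cS_{j-1}^{(\ell_j+1)}$.
Define $P_j:\cY_j\to\FF_2$ by
\begin{align}
P_0(y)&:=\tau_0(y^m),\\
P_j(y+\theta_ju)&:=\tau_{j-1}(u\,y^{\ell_j})\qquad(1\le j\le t).
\end{align}

\begin{Lmm}
\label{lmm:power}
We have $P_0(y)=1$ for every nonzero $y\in\cY_0$.
For $0\le j<t$ and $\bar y\in\cY_j$, we have $P_j(\bar y)=\tau_j(\bar y^{\ell_j+1})$.
\end{Lmm}

\begin{proof}
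If $y=\lambda\gamma$ with $\lambda\ne0$, then
\begin{equation}
y^m=\lambda^{1+2+\cdots+2^{m-1}}\gamma^m=\lambda^{2^m-1}=1.
\end{equation}
Since $m$ is odd, ${\rm tr}(1)=1$.

For $j=0$ the second claim is the definition of $P_0$.
Let $1\le j<t$, $\ell=\ell_j$, and $\bar y=y+\theta_ju$.
Then
\begin{equation}
\bar y^{\ell+1}=y^{\ell+1}+\theta_j\sum_{i=0}^{\ell}y^i\,u\,y^{\ell-i}.
\end{equation}
By Lemma \ref{lmm:trace}, $\tau_j(\bar y^{\ell+1})=(\ell+1)\,\tau_{j-1}(uy^\ell)$.
This equals $P_j(\bar y)$, because $\ell$ is even.
\end{proof}

The next lemma is the key step.

\begin{Lmm}
\label{lmm:halving}
Let $1\le j\le t$ and $y\in\cY_{j-1}$.
Then $\chi_y\circ f_j$ is a real linear combination of characters $\chi_{\bar y}$ with $\bar y\in\cY_j$ and $P_j(\bar y)=P_{j-1}(y)$.
\end{Lmm}

\begin{proof}
Write $\ell=\ell_j$ and $\tau=\tau_{j-1}$.
We have
\begin{equation}
\chi_y\big(f_j(a+\theta_jw)\big)=(-1)^{\tau(yw)}h(a),
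\label{eq:pullback}
\end{equation}
where $h(a):=(-1)^{\tau(ya^2)}$ is a function on $\cS_{j-1}^{(\ell)}$.
The element $y^\ell$ belongs to this space, and
\begin{align}
\tau\big(y(a+y^\ell)^2\big)&=\tau(ya^2)+\tau(y\,a\,y^\ell)\nonumber\\
&\quad+\tau(y^{\ell+1}a)+\tau(y^{2\ell+1}).
\end{align}
The two middle terms are equal by Lemma \ref{lmm:trace}, so they cancel.
The last term is $P_{j-1}(y)$ by Lemma \ref{lmm:power}.
Hence
\begin{equation}
h(a+y^\ell)=(-1)^{P_{j-1}(y)}h(a)\quad\text{for all }a.
\label{eq:shift}
\end{equation}

By Lemma \ref{lmm:trace}, $h$ has a unique expansion
\begin{equation}
h(a)=\sum_{u\in\cS_{j-1}^{(\ell+1)}}c_u\,(-1)^{\tau(ua)}.
\end{equation}
Shifting $a$ by $y^\ell$ multiplies the term with index $u$ by $(-1)^{\tau(uy^\ell)}$.
By (\ref{eq:shift}), therefore, $c_u\ne0$ implies
\begin{equation}
P_j(y+\theta_ju)=\tau(uy^\ell)=P_{j-1}(y).
\end{equation}
Finally, (\ref{eq:pairing}) and (\ref{eq:pullback}) give $\chi_y\circ f_j=\sum_uc_u\,\chi_{y+\theta_ju}$.
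\end{proof}

We now choose bases, first for $n=2^tm$.
Since $\ell_t=1$, we have $P_t(y+\theta_tu)=\tau_{t-1}(uy)$ with $y\in\cS_{t-1}^{(1)}$ and $u\in\cS_{t-1}^{(2)}$.
This pairing is nondegenerate by Lemma \ref{lmm:trace}, as $\ell_{t-1}+1=3$.
Choose dual bases of these two spaces.
They identify $\cY_t$ with $\FF_2^n$, and $P_t$ with $q$.
Give $\cZ_t$ the basis dual to that of $\cY_t$, so that $\tau_t(yz)=y\cdot z$.
Likewise choose dual bases of $\cY_0$ and $\cZ_0$.

Let $v\in\cY_0$ be nonzero, so that $P_0(v)=1$.
Applying Lemma \ref{lmm:halving} for $j=1,\dots,t$, we find that $(-1)^{v\cdot f(z)}$ is a linear combination of characters $(-1)^{y\cdot z}$ with $q(y)=1$.
Hence $W_f(v,y)=0$ whenever $q(y)=0$.
By Lemma \ref{lmm:criteria}, the function (\ref{eq:hash}) is perfect.

For even $n>2^tm$, let $f$ ignore the extra pairs of coordinates $(z'_i,z''_i)$.
The frequencies that occur are then padded with zeros and still satisfy $q(y)=1$, so $f$ remains perfect.
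If $t$ is the largest integer with $2^t(2^t+1)\le n$, then $n<2^{t+1}(2^{t+1}+1)<4m^2$.
Thus $R^{\rm PA}\ge m>\sqrt n/2$.

\subsection{Two upper bounds}
The first lemma combines the rank bound of Haemers \cite{Haemers}, the rank estimate of Croot, Lev, and Pach \cite{CLP}, and a degree argument of the kind used in Ref. \cite{GR}.

\begin{Lmm}
\label{lmm:degree}
Let $P$ be a polynomial on $\FF_2^n$ of degree at most $d$, with $P(0)=0$ and $P(y)=1$ for all $y\notin D$.
Then $\rho^D$ satisfies
\begin{equation}
R^{\rm lin}\le d,\qquad R^{\rm EC}\le\log\Big(2\sum_{i\le d/2}\binom ni\Big).
\end{equation}
If $d=2$, then also $R^{\rm EC}\le\log(n+2)$.
\end{Lmm}

\begin{proof}
Let $C$ be a perfect code for $N$ copies, and put $G(y)=\prod_{i=1}^N(1+P(y_i))$.
By Lemma \ref{lmm:criteria}, the matrix $(G(c+c'))_{c,c'\in C}$ is the identity.
It is a submatrix of $M^{\otimes N}$, where $M(x,x')=1+P(x+x')$.
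Hence $|C|\le({\rm rank}\,M)^N$, with the rank taken over $\FF_2$.

Each monomial of $M$ has degree at most $d/2$ either in $x$ or in $x'$.
Grouping the monomials by this factor gives ${\rm rank}\,M\le2\sum_{i\le d/2}\binom ni$.
If $d=2$, then $M$ is the sum of $1+P(x)$, $P(x')$, and a bilinear form, so ${\rm rank}\,M\le n+2$.

If $C$ is linear, the restriction of $G$ to $C$ is the indicator function of $0$, which has degree $\dim C$.
Hence $\dim C\le dN$.
\end{proof}

The second lemma is a divisibility argument, of the kind used for perfect colorings of the hypercube \cite{FDF}.

\begin{Lmm}
\label{lmm:divisibility}
Let $\phi$ be an integer-valued function on $\FF_2^n$, and put $\hat\phi(y)=\sum_z\phi(z)(-1)^{y\cdot z}$.
If $\hat\phi$ vanishes outside $D$ and $\hat\phi(0)=2^r$, then $R^{\rm PA}(\rho^D)\le r$.
\end{Lmm}

\begin{proof}
Let $f$ be a perfect hash function on $N$ copies with $m$ output bits.
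The function $\Phi(z)=\prod_i\phi(z_i)$ is a linear combination of characters with frequencies in $D^N$.
By Lemma \ref{lmm:criteria}, it is orthogonal to $(-1)^{v\cdot f(z)}$ for every $v\ne0$.
Hence
\begin{equation}
\sum_{z:f(z)=0}\Phi(z)=2^{-m}\sum_{v,z}(-1)^{v\cdot f(z)}\Phi(z)=2^{rN-m}.
\end{equation}
The left side is an integer, so $m\le rN$.
\end{proof}

\subsection{The remaining claims}
Lemma \ref{lmm:criteria} gives $R^{\rm DC}\le R^{\rm EC}$.
Lemma \ref{lmm:degree} with $P=q$ gives $R^{\rm lin}\le2$ and $R^{\rm EC}\le\log(n+2)$.
If $\phi$ is the indicator function of $z'=0$, then $\hat\phi(0)=2^{n/2}$, and $\hat\phi(y)$ vanishes unless $y''=0$.
So Lemma \ref{lmm:divisibility} gives $R^{\rm PA}\le n/2$.

The three vectors $(e_1,e_1)$, $(e_1+e_2,e_2)$, $(e_2,e_1+e_2)$ all have $q=1$, and together with $0$ they form a linear code.
Thus $R^{\rm lin}\ge2$.
The $n/2$ vectors $c_i=(e_i,\sum_{k<i}e_k)$ satisfy $q(c_i+c_j)=1$ for $i\ne j$.
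Thus $R^{\rm EC}\ge\log(n/2)$.
This completes the proof of Theorem \ref{thm:quadric}.

\section{Proof of Theorem \ref{thm:reverse}}
\label{app:reverse}

Let $\phi(0)=4-n$, let $\phi(e_i)=1$ for all $i$, and let $\phi$ vanish elsewhere.
Then $\hat\phi(y)=4-2|y|$, and Lemma \ref{lmm:divisibility} gives $R^{\rm PA}\le2$.
The span of $e_1+e_2$ and $e_2+e_3$ is a perfect linear code.
Hence $2\le R^{\rm lin}\le R^{\rm PA}\le2$.

Write $n=2^r$, and index the coordinates by $i\in\FF_2^r$.
The Hamming syndrome $s(x)=\sum_ix_i\,i$ is a surjective linear map onto $\FF_2^r$.
Put $g(x)=x+e_{s(x)}$.
This function takes values in the kernel of $s$, which has dimension $n-r$.
Two distinct strings with the same value of $g$ differ by the sum of two distinct unit vectors, which is not in $D$.
So $g$ is perfect, and $R^{\rm DC}\ge r$.

Finally, the polynomial $\sum_{\{i,j\}}y_iy_j$, summed over unordered pairs of distinct indices, equals $1$ when $|y|=2$.
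Lemmas \ref{lmm:criteria} and \ref{lmm:degree} give $R^{\rm DC}\le R^{\rm EC}\le\log(n+2)$.

\section{Proof of Theorem \ref{thm:oneshot}}
\label{app:oneshot}

We adapt the random product construction of Alon and Szegedy \cite{AS}.
It rests on a bound of Frankl--Wilson type \cite{FW}.

\begin{Lmm}
\label{lmm:FW}
Let $s\ge4$ be a power of two.
A subset of $\FF_2^s$ with no two elements at distance $s/2$ has at most $2^{0.82s+2}$ elements.
\end{Lmm}

\begin{proof}
The function $P(y)=\sum_{1\le i<s/2}\binom{|y|}{i}\bmod2$ is a polynomial of degree less than $s/2$.
Let $k$ be the remainder of $|y|$ modulo $s/2$.
By Lucas' theorem, $P(y)\equiv2^k-1$, so $P(y)=1$ exactly when $k\ne0$.

Split the subset in two according to the first coordinate.
Within each part, distinct elements have a distance other than $0$, $s/2$, and $s$.
So each part is a perfect code for $D=\{y:P(y)=0\}$.
By Lemma \ref{lmm:degree}, its size is at most $2\sum_{i\le s/4}\binom si\le2^{0.82s+1}$.
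\end{proof}

\subsection{Parameters and tables}
Choose $s=2^r\ge256$ with $20r/s\le\delta/2$, and put $L=2^{7s/8}$.
For $n\ge2r/\delta$, let
\begin{equation}
J=\lfloor20n/s\rfloor+1,\qquad m=n-Jr\ge(1-\delta)n.
\end{equation}
Take independent, uniformly random tables $T_1,\dots,T_J:\FF_2^r\to\FF_2^m$.
For $v\in\FF_2^m$, put
\begin{equation}
\eta_j(v):=\big(v\cdot T_j(a)\big)_{a\in\FF_2^r}\in\FF_2^s.
\end{equation}

Fix $2L$ linearly independent vectors $v$.
Their images under $\eta_j$ are independent and uniform.
If these images take at most $L$ values, then at least $L$ of them repeat one of at most $L$ earlier values.
This has probability at most
\begin{equation}
\binom{2L}{L}\left(L2^{-s}\right)^L\le2^{2L-sL/8}\le2^{-sL/10}.
\end{equation}
The tables are independent, and there are at most $2^{2Lm}$ choices of the vectors.
Since $Js/10>2m$, we can fix tables with the following property:
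\begin{itemize}
\item[($*$)] On any $2L$ linearly independent vectors, some $\eta_j$ takes more than $L$ values.
\end{itemize}

\subsection{The hash function and the state}
For $w\in\FF_2^m$ and $a_j\in\FF_2^r$, define
\begin{equation}
f(w,a_1,\dots,a_J):=w+\sum_jT_j(a_j).
\end{equation}
Split $y\in\FF_2^n$ in the same way as $y=(v,u_1,\dots,u_J)$, and put
\begin{equation}
\xi_j(y):=\eta_j(v)+(u_j\cdot a)_{a\in\FF_2^r}.
\end{equation}
This is a linear function of $y$.
Summing over $w$ and the $a_j$, we find that $W_f(v',y)=0$ for $v'\ne v$, and that
\begin{equation}
W_f(v,y)=2^m\prod_j\big(s-2|\xi_j(y)|\big).
\end{equation}
Let $D$ consist of all $y$ such that $v=0$, or $|\xi_j(y)|=s/2$ for some $j$.
By Lemma \ref{lmm:criteria}, $f$ is perfect for $\rho^D$.
Hence $m^{\rm PA}(\rho^D)\ge(1-\delta)n$.

\subsection{The bound on codes}
Let $C$ be a perfect code for $\rho^D$, and let $V$ be the set of the $v$-parts of its codewords.
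By Lemma \ref{lmm:criteria}, these parts are distinct, so $|V|=|C|$.
By the same lemma, no two elements of $\xi_j(C)$ are at distance $s/2$.

The vector $\eta_j(v)$ differs from $\xi_j(y)$ by one of $s$ fixed vectors.
Hence Lemma \ref{lmm:FW} gives, for every $j$,
\begin{equation}
|\eta_j(V)|\le s\,2^{0.82s+2}\le L.
\end{equation}
By ($*$), the span of $V$ has dimension less than $2L$, and so $\log|C|<2L$.
Together with $m^{\rm lin}\le m^{\rm DC}\le m^{\rm EC}$, this proves the theorem with $c_\delta=2L$.

\end{document}
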